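# On the Complexity of Learning the Maximum of k Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer, Long, Maass and Woeginger showed that the maximum of $k$ linear functions of $d$ real variables can be learned on-line, under the discrete loss, with $\min\{O(k^d),(d+2)^k\}$ mistakes. For $d=1$ they found the optimal bound, $3k-1$.

We prove that the optimal bound is $\Theta(dk\log k)$ for all $d\ge4$ and $k\ge2$. For fixed $d$ it is attained by an algorithm that uses polynomially many arithmetic operations. We also separate the two remaining dimensions: three variables force $\Omega(k\sqrt{\log k})$ mistakes, whereas $O(k\log\log k)$ mistakes suffice for two.

The same authors gave an $O(dk^2)$ bound for maxima of $k$ functions from a class in which any two functions agree in at most $d$ points. We show that the worst case over such classes is $\Theta(dk\log k)$. Over such classes of continuous functions on $\mathbb R$, the worst case is $\Theta(k\alpha(k))$ for $d=3$ and $\Theta(k2^{\alpha(k)})$ for $d=4$, where $\alpha$ is the inverse Ackermann function.

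**Keywords:** on-line learning, mistake bounds, convex piecewise linear functions, Davenport–Schinzel sequences

## 1. Introduction

We study the model of on-line function learning used by Auer, Long, Maass and Woeginger (1995), with the discrete loss. A target $T$ is taken from a known class $\mathcal F\subseteq Y^X$. In each round the learner proposes an arbitrary function $h:X\to Y$ and receives a counterexample $\langle x,T(x)\rangle$ with $h(x)\ne T(x)$. The least worst-case number of counterexamples, or mistakes, that a learner can achieve is $\text{LC-ARB}(\mathcal F)$.

For linearly ordered $Y$, let $\mathcal F_k^{\max}$ consist of the pointwise maxima of $k$ not necessarily distinct members of $\mathcal F$. Auer et al. considered two kinds of base class. One is the class $\mathcal L(d)$ of linear functions $x\mapsto c\cdot x+b$ on $\mathbb R^d$. The other is any *$d$-defined* class, meaning that two distinct members agree in at most $d$ points. Their lower bounds are linear in $k$, while their general upper bounds are much larger. The table compares their bounds with ours. The last three rows refer to the worst class for each $k$.

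| Base class | Auer et al. | This paper |
|---|---|---|
| $\mathcal L(1)$ | $3k-1$ | |
| $\mathcal L(2)$ | $O(k^2)$ | $O(k\log\log k)$ |
| $\mathcal L(3)$ | $O(k^3)$ | $\Omega(k\sqrt{\log k})$ and $O(k\log k)$ |
| $\mathcal L(d)$, $d\ge4$ | $O(k^d)$ and $(d+2)^k$ | $\Theta(dk\log k)$ |
| $d$-defined | $O(dk^2)$ | $\Theta(dk\log k)$ |
| continuous, 3-defined | $O(k^2)$ | $\Theta(k\alpha(k))$ |
| continuous, 4-defined | $O(k^2)$ | $\Theta(k2^{\alpha(k)})$ |

The closest earlier lower bounds concern the VC-dimension of $k$-fold unions of sets. Eisenstat and Angluin (2007) showed that a factor $\log k$ can occur. Eisenstat (2009) obtained it for lines in the plane, and Csikós, Mustafa and Kupavskii (2019) for halfspaces in dimension at least four.

A bound for halfspaces does not transfer to our model. Here the learner sees the exact value $T(x)$, and a single generic value may identify a whole piece of the target. The adversary needs many potential pieces that take exactly the same value at each of its points, while all other pieces stay below that value. To our knowledge, no lower bound superlinear in $k$ was known for $\mathcal L(d)_k^{\max}$ in any fixed dimension.

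In Section 2, we give the upper bound against which our lower bounds are measured. Its order $O(dk\log k)$ can also be derived from the simulation of yes-no questions by Auer and Long (1999), by asking which piece is active at each counterexample. Our algorithm combines their idea with the updates of Winnow (Littlestone, 1988), which makes it efficient for fixed $d$.

In Section 3, we show how to turn a set system with small overlaps into an adversary.

In Section 4, we treat linear functions. The lower bounds come from Section 3. The upper bound for two variables comes from compressing the paths of an adversary tree.

In Section 5, we treat $d$-defined classes and relate the continuous case to Davenport–Schinzel sequences.

Throughout, $\log$ has base 2 and $[n]=\{1,\dots,n\}$. Unlike Auer et al., we allow constant functions in $\mathcal L(d)$. This only strengthens the upper bounds. Each lower bound uses finitely many linear functions, and adding one generic linear function to all of them makes them nonconstant.

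## 2. A General Algorithm for Maxima

**Definition.** A set $S$ of examples *determines the value $y$ at $x$* if some $f\in\mathcal F$ is consistent with $S$ and every such $f$ has $f(x)=y$. The class $\mathcal F$ has *rank at most $r$* if there are no $f\in\mathcal F$ and $x_1,\dots,x_{r+1}\in X$ such that, for every $j$, the set $\{\langle x_i,f(x_i)\rangle:i<j\}$ determines no value at $x_j$.

For $\mathcal L(d)$ the points of such a sequence are affinely independent, so the rank is at most $d+1$. For a $d$-defined class the points are distinct and any $d+1$ of them identify $f$, so the rank is again at most $d+1$.

**THEOREM 1.** *If $Y$ is linearly ordered and $\mathcal F\subseteq Y^X$ has rank at most $r$, then*
$$\text{LC-ARB}(\mathcal F_k^{\max})\le 4rk\log(8k).$$
*For $\mathcal F=\mathcal L(d)$ and fixed $d$, the hypotheses can be updated and evaluated with a number of arithmetic operations polynomial in $k$.*

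**The algorithm.** Put $\theta=1/(4k)$. The algorithm keeps a list of *records* $(S,w)$, where $S$ is a set of at most $r$ examples and $w>0$ is a weight. It starts with the single record $(\emptyset,1)$. Let $W$ be the current total weight.

The hypothesis $h(x)$ is the largest $y$ such that the records determining a value $\ge y$ at $x$ have total weight at least $\theta W$. If there is no such $y$, a default value is used. A counterexample $\langle x,y\rangle$ is processed as follows.

- **Deletion.** If the records determining a value $>y$ at $x$ have total weight at least $\theta W$, delete them.
- **Promotion.** Otherwise, double the weight of each record that determines $y$ at $x$. Also, for each record $(S,w)$ with $|S|<r$ that determines no value at $x$, add a new record $(S\cup\{\langle x,y\rangle\},\theta w)$.

**Proof of Theorem 1:** In a promotion, the records that determine $y$ have total weight less than $\theta W$, since otherwise $h(x)=y$. Hence a promotion multiplies $W$ by at most $1+2\theta$.

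Let $T=\max_i f_i$. For each $i$ we follow one record $(S_i,w_i)$ that is consistent with $f_i$, starting with the initial record. It is never deleted, because any value that it determines at $x$ equals $f_i(x)\le T(x)$. Put
$$\Phi=\sum_{i=1}^k\log(w_i/W).$$
Initially $\Phi=0$, and always $\Phi\le0$. A deletion increases $\Phi$ by at least $-k\log(1-\theta)\ge1/4$.

In a promotion, the growth of $W$ decreases $\Phi$ by at most $k\log(1+2\theta)<3/4$. Choose one $i$ with $f_i(x)=y$.

If $S_i$ determines a value at $x$, then $w_i$ doubles, and $\Phi$ increases by at least $1/4$ in total.

If it does not, the rank bound gives $|S_i|<r$, and we switch to the new record made from $(S_i,w_i)$. Then $\Phi$ changes by at least $-\log(4k)-3/4=1/4-\log(8k)$. There are at most $rk$ switches.

After $n$ counterexamples we therefore have $0\ge n/4-rk\log(8k)$, which is the claimed bound.

Each record is specified by a set of at most $r$ rounds, so there are at most $(n+1)^r$ records. For $\mathcal L(d)$, the value determined by a record is found by solving linear equations. ■

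## 3. Adversaries from Set Systems

In this section $(e_u)_{u\in U}$ is a finite nonempty family of $C$-element subsets of a finite set $V$. Each index $u$ will stand for a potential piece of the target, and $e_u$ for the points at which this piece is highest.

**Definition.** Functions $f_u:X\to\mathbb R$ *realize* the family if there are $x_p\in X$ and $y_p\in\mathbb R$, for $p\in V$, such that
$$f_u(x_p)\le y_p\quad\text{for all }u,p,\qquad\text{with equality exactly when }p\in e_u .$$
For such functions we write $\mathcal G_\varepsilon=\{f_u,\ f_u-\varepsilon:u\in U\}$.

The lowered copies let the adversary give an answer below $y_p$ without revealing anything about the other pieces.

**LEMMA 1.** *For every $\gamma\ge1$ there is $c>0$ with the following property. Let $C\ge8$ and $K\ge1$ be integers with $|V|\le\gamma CK$, and suppose that*
$$\frac1{|U|}\sum_{v\in U}2^{|e_u\cap e_v|}\le\exp\Big(\frac{C}{4K}\Big)\qquad\text{for every }u\in U. \tag{3.1}$$
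*If the functions $f_u$ realize the family, then $\text{LC-ARB}((\mathcal G_\varepsilon)_{2K}^{\max})\ge cCK$ for all sufficiently small $\varepsilon>0$.*

**Proof:** We first count the unions of $K$ members. Choose $v_1,\dots,v_K\in U$ uniformly and independently, and let $S=\bigcup_i e_{v_i}$. If $e_u\subseteq S$, then $\sum_i|e_u\cap e_{v_i}|\ge C$. By (3.1) and Markov's inequality,
$$\Pr[e_u\subseteq S]\le2^{-C}\exp(C/4)\le2^{-C/2}.$$

Let $\rho(S)$ be the fraction of indices $u$ with $e_u\subseteq S$. With probability at least $1/2$ we have $\rho(S)\le2^{1-C/2}$. Any fixed set $S_0$ occurs with probability at most $\rho(S_0)^K$. So the number of distinct unions is at least
$$\tfrac12\,2^{(C/2-1)K}\ge2^{CK/4}.$$

Let $Z\subseteq V$ be a largest set shattered by these unions, and put $z=|Z|\ge1$. The lemma of Sauer (1972) gives
$$2^{CK/4}\le\sum_{i\le z}\binom{|V|}{i}\le\Big(\frac{\mathrm e\gamma CK}{z}\Big)^{z}.$$
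Thus $\xi=z/(CK)$ satisfies $\xi\log(\mathrm e\gamma/\xi)\ge1/4$. It follows that $\xi\ge c$ for some $c>0$ depending only on $\gamma$.

For each $A\subseteq Z$ choose a set $U_A$ of at most $K$ indices with $Z\cap\bigcup_{u\in U_A}e_u=A$. Let $\varepsilon$ be smaller than every positive difference $y_p-f_u(x_p)$, and set
$$T_A=\max\Big\{\max_{u\in U_A}f_u,\ \max_{u\in U_Z}(f_u-\varepsilon)\Big\}.$$
Then $T_A(x_p)=y_p$ for $p\in A$, and $T_A(x_p)=y_p-\varepsilon$ for $p\in Z\setminus A$. The adversary goes through the points $x_p$, $p\in Z$, and at each one gives one of these two values that differs from the learner's prediction. Some $T_A$ is consistent with all its answers. ■

Most of our applications use the following special case.

**LEMMA 2.** *For every integer $s\ge1$ there is $c_s>0$ with the following property. Let $C\ge8$, $D\ge2^C$ and $\kappa\ge2^{s+3}$ be integers. Suppose that*

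1. *$|U|=\kappa D$ and $|V|\le2C\kappa$;*
2. *each point of $V$ lies in at most $D$ of the sets;*
3. *$|e_u\cap e_v|\le s$ whenever $u\ne v$.*

*If the functions $f_u$ realize the family, then $\text{LC-ARB}((\mathcal G_\varepsilon)_\kappa^{\max})\ge c_sC\kappa$ for all sufficiently small $\varepsilon>0$.*

**Proof:** At most $CD$ other sets meet $e_u$. Hence the left side of (3.1) is at most
$$1+\frac{2^C+2^sCD}{\kappa D}\le1+\frac{2^{s+1}C}{\kappa}.$$
Apply Lemma 1 with $K=\lfloor\kappa/2^{s+3}\rfloor\ge\kappa/2^{s+4}$ and $\gamma=2^{s+5}$. ■

## 4. Maxima of Linear Functions

We write $M(d,k)=\text{LC-ARB}(\mathcal L(d)_k^{\max})$.

### 4.1. Four or more variables

Our first set system consists of lines through a planar grid, in the spirit of Eisenstat (2009). We realize it by squaring the equation of a line, a standard device for passing from incidences to halfspaces (see Erickson, 1996).

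**THEOREM 2.** *For all $d\ge4$ and $k\ge2$, we have $M(d,k)=\Theta(dk\log k)$, with absolute constants.*

**Proof:** The upper bound follows from Theorem 1. For the lower bound we start with $d=4$. Since $M(4,k)\ge1$, we may assume that $k$ is large. Put
$$C=\lfloor\tfrac12\log k\rfloor,\qquad D=\lfloor k/C\rfloor\ge2^C,\qquad\kappa=CD .$$
Then $k/2\le\kappa\le k$. Consider the sets of integer pairs
$$U=\{(a,b):0\le a<D,\ 0\le b<\kappa\},\qquad V=\{(t,z):0\le t<C,\ 0\le z<2\kappa\},$$
and let $e_{a,b}=\{(t,at+b):0\le t<C\}$. Each point lies on at most one line of each slope, and two lines share at most one point. So the three conditions of Lemma 2 hold with $s=1$.

For $p=(t,z)$, set $x_p=(t,t^2,z,tz)\in\mathbb R^4$ and $y_p=z^2$. Define
$$f_{a,b}(x)=-2ab\,x_1-a^2x_2+2b\,x_3+2a\,x_4-b^2 .$$
Then $y_p-f_{a,b}(x_p)=(z-at-b)^2$, so these linear functions realize the family. Lemma 2 gives $M(4,k)\ge c_1C\kappa=\Omega(k\log k)$.

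For general $d\ge4$, put $j=\lfloor(d+1)/5\rfloor\ge d/8$. Split $5j$ affinely independent points of $\mathbb R^d$ into groups of five, spanning four-dimensional flats $A_1,\dots,A_j$. Any linear functions on $A_1,\dots,A_j$ have a common linear extension to $\mathbb R^d$. Extending piece by piece, any $j$ maxima of $k$ linear functions on these flats are restrictions of a single member of $\mathcal L(d)_k^{\max}$. The adversary can thus play on the flats one after another, and $M(d,k)\ge jM(4,k)$. ■

### 4.2. Three variables

In three variables we use a different set system. The pieces are the points of a high-dimensional grid, and the elements of $V$ are its axis-parallel lines. We map the grid into the plane so that each grid line lands on an axis-parallel ellipse, with all other grid points outside that ellipse.

Geometrically, this gives a 4-polytope in which all polygon factors of a product of polygons appear as faces. Such polytopes were constructed by Ziegler (2004). The direct construction below uses two opposite orders of scales, as in the rectangle systems of Chazelle (1990) and Pach and Tardos (2013).

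**THEOREM 3.** $M(3,k)=\Omega(k\sqrt{\log k})$.

**Proof:** For large $k$, put
$$C=\lfloor\sqrt{\log k}\rfloor,\qquad D=\lfloor k^{1/(C-1)}\rfloor\ge2^C,\qquad\kappa=D^{C-1}.$$
Then $\kappa\le k<(D+1)^{C-1}\le\mathrm e\kappa$.

Let $U=[D]^C$. An element of $V$ is a pair $p=(i,w)$, where $i\in[C]$ and $w=(w_l)_{l\ne i}$ has entries in $[D]$. Put $p\in e_u$ if $u_l=w_l$ for all $l\ne i$. Then $|e_u|=C$ and $|V|=C\kappa$. Each $p$ lies in $D$ sets, and two sets share at most one element. By Lemma 2 it suffices to realize this family in $\mathcal L(3)$.

Choose distinct points $(\xi_j,\eta_j)$, $j\in[D]$, on the unit circle in the open first quadrant. Choose $\delta>0$ such that $|\xi_j-\xi_{j'}|\ge\delta$ and $|\eta_j-\eta_{j'}|\ge\delta$ for $j\ne j'$. Put $R=1+2/\delta$. For $u\in U$ and $p=(i,w)$, define
$$a(u)=\sum_{l=1}^CR^{-l}\xi_{u_l},\qquad b(u)=\sum_{l=1}^CR^{l}\eta_{u_l},\qquad a_p=\sum_{l\ne i}R^{-l}\xi_{w_l},\qquad b_p=\sum_{l\ne i}R^{l}\eta_{w_l},$$
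and
$$Q_p(u)=R^{2i}\big(a(u)-a_p\big)^2+R^{-2i}\big(b(u)-b_p\big)^2 .$$

If $p\in e_u$, then $Q_p(u)=\xi_{u_i}^2+\eta_{u_i}^2=1$. We claim that $Q_p(u)>1$ otherwise.

Suppose that $u_j\ne w_j$ for some $j<i$, and take the least such $j$. In $a(u)-a_p$ the terms of index less than $j$ cancel, and the term of index $l>j$ has absolute value at most $R^{-l}$. Therefore
$$R^i|a(u)-a_p|\ge R^{i-j}\Big(\delta-\frac1{R-1}\Big)\ge\frac{R\delta}2>1 .$$
If instead $u_j\ne w_j$ for some $j>i$, the greatest such $j$ gives $R^{-i}|b(u)-b_p|>1$ in the same way. This proves the claim.

Finally, set
$$f_u(x)=-a(u)^2x_1-a(u)x_2-b(u)x_3-b(u)^2,$$
$$x_p=\big(R^{4i},\,-2R^{4i}a_p,\,-2b_p\big),\qquad y_p=R^{4i}a_p^2+b_p^2-R^{2i}.$$
Expanding gives $y_p-f_u(x_p)=R^{2i}(Q_p(u)-1)$. So the functions $f_u$ realize the family, and $M(3,k)\ge c_1C\kappa$. ■

### 4.3. Two variables

We now show that no adversary can do as well in two variables.

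**THEOREM 4.** *For $k\ge4$, we have $M(2,k)=O(k\log\log k)$.*

The convex hull of $n$ counterexamples in $\mathbb R^3$ has $O(n)$ faces, so at any one time few planes compete to be pieces of the target. This alone is not enough, because quadratically many faces can appear and disappear as the points arrive. We show that a little information about the future reduces the candidates to $n(\log n)^{O(1)}$ planes in total. Such information can be used when we encode the paths of an adversary tree.

For the discrete loss, Theorem 1 of Auer et al. (1995) gives the following. If $\text{LC-ARB}(\mathcal F)\ge n$, there is a complete binary tree of depth $n$ in which each inner node carries a point $x$, its two outgoing edges carry different values $y$, and the examples along each path are consistent with some member of $\mathcal F$. In particular, the points $x$ on a path are distinct.

We also need a bound of Clarkson and Shor (1989). We include its proof because our points are not in general position.

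**LEMMA 3.** *Let $P\subseteq\mathbb R^3$ be finite and let $r\ge2$. At most $8|P|r^2$ nonvertical planes are spanned by points of $P$ and have at most $r$ points of $P$ strictly below them.*

**Proof:** Fix a spanning triple for each such plane. Select each point of $P$ independently with probability $1/r$. With probability at least $r^{-3}(1-1/r)^r\ge r^{-3}/4$, the triple is selected and no point below the plane is. The plane is then the affine hull of a two-dimensional face of the convex hull of the sample. A polytope in $\mathbb R^3$ with $j$ vertices has at most $2j$ such faces, so their expected number is at most $2|P|/r$. ■

**Proof of Theorem 4:** Let $n$ be the largest power of two not exceeding $M(2,k)$, and fix a tree of depth $n$ as above. We may assume that $n\ge10k$ and that $n$ exceeds a large absolute constant. We give each of the $2^n$ paths a short code from which it can be recovered.

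Fix a path, with examples $p_t=(x_t,y_t)\in\mathbb R^3$ for $t\in[n]$, and a consistent target $T=\max_if_i$. Assign each time $t$ to one piece $f_i$ with $f_i(x_t)=y_t$. No $p_t$ lies strictly below the graph of any piece.

*Collinear points.* A line through three of the points lies in the graph of some piece. Indeed, the piece assigned to the middle point passes through that point and does not pass above the other two, so it passes through all three.

Call $t$ *redundant* if $p_t$ lies on a line through three earlier points. Four points with nonredundant times cannot be collinear. Hence the points of any four nonredundant times assigned to $f_i$ span the graph of $f_i$.

*Filtering old planes.* A *dyadic interval* is a subset of $[n]$ of the form $\{j2^s+1,\dots,(j+1)2^s\}$. There are fewer than $2n$ of them, and their total length is $n(\log n+1)\le2n\log n$.

For a dyadic interval $I$, let $P_I=\{p_t:t\in I\}$. Let $\mathcal O_I$ be the set of nonvertical planes spanned by points that precede $I$, so $|\mathcal O_I|<n^3$. Put $r=(\log n)^4$, and call a plane *deep for $I$* if more than $r$ points of $P_I$ lie strictly below it.

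There is a set $N_I\subseteq P_I$ with
$$|N_I|\le4|I|(\log n)/r \tag{4.1}$$
such that each deep plane in $\mathcal O_I$ has a point of $N_I$ strictly below it. If $|I|\le r$, take $N_I=\emptyset$. Otherwise, take $\lceil3(|I|/r)\ln n\rceil$ independent random points of $P_I$. A given deep plane is missed with probability at most $n^{-3}$, so some choice works for all of them.

Let $\mathcal S_I$ consist of the planes of $\mathcal O_I$ that have no point of $N_I$ strictly below them. No plane of $\mathcal S_I$ is deep for $I$. If the graph of a piece belongs to $\mathcal O_I$, then it belongs to $\mathcal S_I$.

*The list of candidates.* Call a nonvertical plane $H$ *available at time $t$* if one of the following holds for some dyadic interval $I$:

- (a) $I$ ends before $t$, $H$ is spanned by points of $P_I$, and no point of $P_I$ lies strictly below $H$;
- (b) $H\in\mathcal S_I$, and $H$ is spanned by points $p_s$ with $s\in I$ and $s<t$.

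List the planes in the order in which they become available, breaking ties lexicographically by their coefficients. In both cases $H$ is spanned by points of $P_I$ and is not deep for $I$. By Lemma 3, the length of the list is at most
$$\sum_I8|I|r^2\le16n(\log n)^9 .$$

We claim that if a piece has more than ten nonredundant times $t_1<t_2<\cdots$, then its graph $H$ is available at every time after $t_{10}$. Take the smallest dyadic interval containing $t_4,\dots,t_{10}$. Its left half $I'$ contains $t_4$, and its right half $I''$ contains $t_{10}$. One half contains at least four of these seven times. If $I'$ does, then (a) applies with $I'$. If $I''$ does, then $H\in\mathcal O_{I''}$, because $t_1,\dots,t_4$ precede $I''$. Thus $H\in\mathcal S_{I''}$, and (b) applies with $I''$.

*The code.* It has three parts.

1. For each $I$ and each $p\in N_I$, we record $I$ and the set of planes in $\mathcal O_I$ that pass strictly above $p$. This set is given by its index, in a canonical order, among all subsets of $\mathcal O_I$ that arise in this way from points of $\mathbb R^3$.
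2. We record the set of list positions of the graphs of those pieces that have more than ten nonredundant times.
3. We record the set of all times that are among the first ten nonredundant times of their piece, and the edge taken at each of them.

*Decoding.* Suppose that $p_1,\dots,p_{t-1}$ are known. The tree gives $x_t$. For each $I$ starting before $t$ we know $\mathcal O_I$, and part 1 then gives $\mathcal S_I$. So we know the initial segment of the list that is available at time $t$.

If $t$ occurs in part 3, we read off $y_t$. Otherwise, consider all lines through three earlier points, and all available planes whose positions occur in part 2. Each of them lies in the graph of a piece, so none passes above $p_t$. One of them contains $p_t$: a line if $t$ is redundant, and a plane, by the claim, if it is not. Hence $y_t$ is the greatest height that these lines and planes attain over $x_t$.

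*Counting.* Raising a point $p$ slightly moves it into an open cell of the arrangement $\mathcal O_I$ without changing the set of planes strictly above it. The arrangement has at most $\sum_{j\le3}\binom{|\mathcal O_I|}{j}\le n^9$ open cells. So each entry of part 1 has at most $2n^{10}$ possible values. By (4.1) there are at most $8n/(\log n)^2$ entries, and part 1 has $2^{O(n/\log n)}$ possible values.

Part 2 has at most $(16\mathrm en(\log n)^9/k)^k$ possible values, and part 3 has at most $(2\mathrm en/(10k))^{10k}$. Different paths have different codes, so
$$n\le O\Big(\frac n{\log n}\Big)+11k\log\frac nk+9k\log\log n+O(k).$$
The first term on the right is at most $n/2$. Theorem 1 gives $n\le12k\log(8k)$, so the remaining terms are $O(k\log\log k)$. ■

## 5. Maxima of d-defined Functions

Let $\Gamma(d,k)$ be the maximum of $\text{LC-ARB}(\mathcal F_k^{\max})$ over all $d$-defined classes $\mathcal F$ of functions from $\mathbb R$ to $\mathbb R$. Let $\Gamma_{\rm cont}(d,k)$ be the same maximum over $d$-defined classes of continuous functions. The extremal class may depend on $k$.

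### 5.1. Arbitrary classes

The direct sum in the proof of Theorem 2 does not preserve a small number of agreements between functions. We obtain the factor $d$ from a random linear code instead.

**THEOREM 5.** *For all $d\ge1$ and $k\ge2$, we have $\Gamma(d,k)=\Theta(dk\log k)$, with absolute constants.*

**Proof:** The upper bound follows from Theorem 1. Polynomials of degree at most $d$ show that $\Gamma(d,k)\ge d+1$, so for the lower bound we may assume that $k$ exceeds a large absolute constant.

Any family with $|e_u\cap e_v|\le d$ for $u\ne v$ can be realized so that $\mathcal G_\varepsilon$ is $d$-defined for $0<\varepsilon<1$. To see this, identify $V$ with a subset of $\mathbb R$. Let $f_u$ equal $1$ on $e_u$ and a negative integer elsewhere, using a different integer for each $u$. Then $f_u$ and $f_v$ agree exactly on $e_u\cap e_v$, and $f_u$ never agrees with $f_v-\varepsilon$. For $d\le2$, the result now follows from Lemma 2 and the family in the proof of Theorem 2.

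Let $d\ge3$. Let $q$ be the largest power of two with $q\le k$, and put
$$j=\lfloor(d+1)/2\rfloor,\qquad C=(j-1)\log q\ge\tfrac d4\log q .$$
Choose a linear map $A:\mathbb F_q^j\to\mathbb F_q^C$ uniformly at random, and let $\zeta(u)$ be the number of zero coordinates of $Au$. For $u\ne0$ the vector $Au$ is uniform. So the probability that $\zeta(u)>d$ for some $u\ne0$ is at most
$$q^j\,2^C\,q^{-(d+1)}=q^{2j-d-2}\le1/q .$$

Put $\tau=(1+1/q)^C-1$. For $u\ne0$, the expectation of $2^{\zeta(u)}-1$ is $\tau$. By Markov's inequality, $q^{-j}\sum_{u\ne0}(2^{\zeta(u)}-1)\le2\tau$ with probability at least $1/2$. Fix $A$ for which this holds and $\zeta(u)\le d$ for all $u\neq0$. Since $q^{-j}2^{\zeta(0)}=1/q\le\tau$, we obtain
$$q^{-j}\sum_u2^{\zeta(u)}\le1+3\tau\le(1+\tau)^3\le\exp(3C/q).$$

Take $U=\mathbb F_q^j$, $V=[C]\times\mathbb F_q$ and $e_u=\{(i,(Au)_i):i\in[C]\}$. Then $|e_u\cap e_v|=\zeta(u-v)$. Lemma 1 applies with $K=q/16$ and $\gamma=16$, and gives $\Gamma(d,k)=\Omega(Cq)=\Omega(dk\log k)$. ■

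### 5.2. Continuous classes

Auer et al. (1995, Theorem 15) proved an $O(dk)$ bound for *piecewise* maxima from a $d$-defined class. These are the functions $\max_{i\le k}f_i$ for which the domain splits into $k$ intervals such that $f_i$ attains the maximum throughout the $i$th one. We show that this restriction cannot be dropped, even for continuous functions and $d=3$.

**Definition.** A *Davenport–Schinzel sequence of order $s$* has no two equal adjacent terms and no alternating subsequence $abab\cdots$ of length $s+2$ with $a\ne b$. Let $\lambda_s(n)$ be the greatest length of such a sequence on $n$ symbols, and put $\beta_s(n)=\max_{1\le j\le n}\lambda_s(j)/j$.

We use the following known bounds (Hart and Sharir, 1986; Agarwal, Sharir and Shor, 1989; see Pettie, 2015, Theorem 1.1):
$$\lambda_1(n)=n,\qquad\lambda_2(n)=2n-1,\qquad\lambda_3(n)=\Theta(n\alpha(n)),\qquad\lambda_4(n)=\Theta(n2^{\alpha(n)}),$$
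and $\lambda_s(n)\le n2^{\alpha(n)^{O(1)}}$ for each fixed $s$. In particular, $\beta_s(n)=O(\log\log n)$ for fixed $s$, and $\beta_s(n)\to\infty$ for $s\ge3$. Concatenating sequences on disjoint alphabets shows that $\lambda_s(n)\ge n\beta_s(n)/2$.

**THEOREM 6.** *For $1\le d\le4$, we have $\Gamma_{\rm cont}(d,k)=\Theta(\lambda_d(k))$. In particular,*
$$\Gamma_{\rm cont}(3,k)=\Theta(k\alpha(k))\qquad\text{and}\qquad\Gamma_{\rm cont}(4,k)=\Theta(k2^{\alpha(k)}).$$
*For each fixed $d\ge5$, we have $\Gamma_{\rm cont}(d,k)=k\,(\lambda_d(k)/k)^{1+o(1)}$ as $k\to\infty$.*

A target with a complicated upper envelope need not be hard to learn, since each of its pieces is fixed by $d+1$ of its points. We need sequences in which exponentially many symbols compete at each place. The next lemma extracts them from arbitrary extremal sequences. It uses the familiar classification of symbols by their first and last occurrences (see Sharir and Agarwal, 1995). A *block* is a possibly empty sequence of distinct symbols.

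**LEMMA 4.** *Fix $d\ge3$ and let $k$ be sufficiently large. Put*
$$\mu=\beta_d(k),\qquad D=2^{\lceil\mu\rceil},\qquad C=\Big\lfloor\frac{\mu}{10(d+1)\beta_{d-2}(D)}\Big\rfloor .$$
*There is a concatenation of $2Ck$ blocks, each of length at most $D$, that has exactly $kD$ symbols, contains each symbol exactly $C$ times, and has no alternation of length $d+2$.*

**Proof:** As $k\to\infty$ we have $\mu\to\infty$, while $\beta_{d-2}(D)$ and $\beta_d(D)$ are $O(\log\mu)$. In particular, $C\to\infty$.

Put $N=kD$. Take a Davenport–Schinzel sequence of order $d$ on $N$ symbols whose length is at least $N\mu/2$. Cut it greedily into $m$ segments, each with exactly $D$ distinct symbols, except that the last may have fewer.

Fix a segment. Call one of its symbols *outer* if its first or last occurrence in the whole sequence lies in this segment, and *inner* otherwise. Let $\nu$ be the number of outer symbols.

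Two inner symbols cannot form an alternation of length $d$ within the segment, because it could be extended at both ends. So the restriction of the segment to its inner symbols has at most $D\beta_{d-2}(D)$ runs of equal terms. The restriction to its outer symbols has at most $\nu\beta_d(D)$ runs.

Cut the segment just before the first term of each of these runs. Each resulting part contains at most two different symbols, and so has length at most $d+1$. The numbers $\nu$ sum to at most $2N$ over all segments. Hence
$$N\mu/2\le(d+1)\big(mD\beta_{d-2}(D)+2N\beta_d(D)\big).$$
For large $k$ we have $2(d+1)\beta_d(D)\le\mu/4$, and therefore
$$m\ge\frac{k\mu}{4(d+1)\beta_{d-2}(D)}>2Ck .$$

Keep the first $2Ck$ segments, and in each keep one occurrence of each of its $D$ symbols. This gives $2Ck$ blocks of total length $2CN$.

Split the occurrences of each symbol into consecutive groups of $C$, discarding fewer than $C$ occurrences per symbol. At least $N$ groups result. Keep exactly $N$ groups, delete everything else, and give each group its own new symbol. These operations create no alternation of length $d+2$. ■

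Next we adapt the usual realization of a Davenport–Schinzel sequence by curves (Sharir and Agarwal, 1995), so that all curves of a block pass through one point.

**LEMMA 5.** *Suppose that a concatenation of blocks $B_1,\dots,B_n$ has no alternation of length $d+2$. For each symbol $u$, let $e_u=\{p\in[n]:u\in B_p\}$. These sets are realized by continuous functions $f_u$ for which $\mathcal G_\varepsilon$ is $d$-defined whenever $0<\varepsilon<1$. Moreover, $|e_u\cap e_v|\le d$ for $u\ne v$.*

**Proof:** We define an ordering of the symbols at each integer $0,1,\dots,2n$. At $0$, order them by first occurrence. To pass from $2p-2$ to $2p-1$, move the symbols of $B_p$ to the front in the order in which they appear in $B_p$, keeping the relative order of the others. To pass from $2p-1$ to $2p$, reverse the order of the symbols of $B_p$.

Let $f_u(i)$ be minus the position of $u$ in the ordering at $i$. Extend $f_u$ linearly between consecutive integers and by constants outside $[0,2n]$.

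Put $x_p=2p-\frac12$ and $y_p=-(|B_p|+1)/2$. If $u\in B_p$, then $f_u(x_p)=y_p$. If not, then $f_u(x_p)\le-(|B_p|+1)<y_p$. So the functions realize the sets.

Fix $u\ne v$, and write down which of the two comes first in each ordering. After adjacent repetitions are removed, this is the restriction of $B_1\cdots B_n$ to $\{u,v\}$ with adjacent repetitions removed. It therefore has at most $d+1$ terms.

Thus the values of $f_u-f_v$ at $0,\dots,2n$ are nonzero integers with at most $d$ sign changes. For $|\delta|<1$, the equation $f_u(x)-f_v(x)=\delta$ has one solution in each unit interval with a sign change, and no others. Taking $\delta\in\{0,\varepsilon,-\varepsilon\}$ shows that $\mathcal G_\varepsilon$ is $d$-defined, since $f_u$ and $f_u-\varepsilon$ never agree. Finally, each $p\in e_u\cap e_v$ gives a solution $x_p$ for $\delta=0$, so $|e_u\cap e_v|\le d$. ■

**Proof of Theorem 6:** For the upper bound, consider at most $k$ distinct members of a continuous $d$-defined class. Their finitely many points of agreement cut $\mathbb R$ into open intervals, and on each of these one function is strictly largest. List these functions from left to right, removing adjacent repetitions.

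An alternation of length $d+2$ in this list would give $d+1$ agreements between two functions. So the list has at most $\lambda_d(k)$ terms. The target is therefore a piecewise maximum of $\lambda_d(k)$ functions, with repetitions allowed. Theorem 15 of Auer et al. gives $\Gamma_{\rm cont}(d,k)=O(d\lambda_d(k))$.

For $d\le2$, the matching lower bound follows from their result $M(1,k)=3k-1$.

For fixed $d\ge3$ and large $k$, apply Lemma 5 to the sequence from Lemma 4. We have $8\le C\le\mu$, so $D\ge2^C$. The conditions of Lemma 2 hold with $\kappa=k$ and $s=d$. Hence
$$\Gamma_{\rm cont}(d,k)\ge c_dCk=\Omega\Big(\frac{k\mu}{\beta_{d-2}(D)}\Big),\qquad\text{where}\quad\frac\mu2\le\frac{\lambda_d(k)}k\le\mu .$$
For $d\in\{3,4\}$ the denominator is at most $2$. For $d\ge5$ it is $O(\log\mu)$. This proves both assertions. ■

## 6. Conclusion

We have determined, up to constant factors, the mistake bound for maxima of linear functions of at least four variables. We have done the same for the worst $d$-defined classes, and for the worst continuous $d$-defined classes with $d\le4$. The linear dependence on $k$ that Auer et al. found in one variable fails in three variables. It also fails in one variable once continuous pieces may cross three times.

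Two dimensions remain undetermined. Our bounds
$$3k-1\le M(2,k)\le O(k\log\log k),\qquad\Omega(k\sqrt{\log k})\le M(3,k)\le O(k\log k)$$
separate them from each other, but are not matching in either case. The proof of Theorem 4 also gives no efficient algorithm. Finally, the classes in Theorem 6 are constructed for the purpose, and we do not know whether maxima of $k$ polynomials of some fixed degree require a superlinear number of mistakes.

## References

Agarwal, P.K., Sharir, M., and Shor, P. (1989). Sharp upper and lower bounds on the length of general Davenport–Schinzel sequences. *Journal of Combinatorial Theory A*, 52.

Auer, P., and Long, P.M. (1999). Structural results about on-line learning models with and without queries. *Machine Learning*, 36.

Auer, P., Long, P.M., Maass, W., and Woeginger, G.J. (1995). On the complexity of function learning. *Machine Learning*, 18.

Chazelle, B. (1990). Lower bounds for orthogonal range searching: I. The reporting case. *Journal of the ACM*, 37.

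Clarkson, K.L., and Shor, P.W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4.

Csikós, M., Mustafa, N.H., and Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20.

Eisenstat, D. (2009). k-fold unions of low-dimensional concept classes. *Information Processing Letters*, 109.

Eisenstat, D., and Angluin, D. (2007). The VC dimension of k-fold union. *Information Processing Letters*, 101.

Erickson, J. (1996). New lower bounds for halfspace emptiness. *Proceedings of the 37th Symposium on Foundations of Computer Science*.

Hart, S., and Sharir, M. (1986). Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*, 6.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.

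Pach, J., and Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26.

Pettie, S. (2015). Three generalizations of Davenport–Schinzel sequences. *SIAM Journal on Discrete Mathematics*, 29. arXiv:1401.5709.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory A*, 13.

Sharir, M., and Agarwal, P.K. (1995). *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press.

Ziegler, G.M. (2004). Projected products of polygons. *Electronic Research Announcements of the AMS*, 10. arXiv:math/0407042.
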